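# A weighted interior-point algorithm with square-root-of-rank complexity for block-diagonal plus low-rank conic $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Cartesian $P_*(\kappa)$ linear complementarity problems over a product of $N$ convex cones, with a matrix that is block-diagonal up to a term of rank $r$. The cones have dimension at most $d$ and need not be symmetric. Each is given by a self-concordant barrier of parameter $\nu$ and its conjugate. We present an interior-point algorithm that adapts its weights to the iterates. Given a bound on a solution, it needs $(d\nu(1+\kappa)\log 2N)^{O(1)}\sqrt r$ iterations per digit of accuracy, each with a cost nearly linear in $N$. For blocks of bounded size, the factor $\sqrt N$ of the usual bounds is thus replaced by $\sqrt r$, at the price of a large fixed power of $(1+\kappa)\log 2N$.

**Mathematics Subject Classification.** 90C33, 90C51, 90C25.

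**Keywords.** Conic linear complementarity problems, Cartesian $P_*(\kappa)$-matrix, weighted interior-point methods, leverage scores, polynomial complexity.

## 1. Introduction

Let $\mathcal K\subset\mathbf R^n$ be a product of $N$ convex cones, called blocks, and let $\mathcal K^*$ be its dual. We study the linear complementarity problem (LCP) of finding $(x,y)$ with

$$y=Mx+q,\qquad x\in\mathcal K,\quad y\in\mathcal K^*,\qquad x^\top y=0, \tag{1.1}$$

where $M$ has the Cartesian $P_*(\kappa)$-property. For $\mathcal K=\mathbf R^n_+$ this is the standard $P_*(\kappa)$-LCP.

Kojima *et al.* [7] solved the standard problem in $O((1+\kappa)\sqrt n)$ iterations per digit. Luo and Xiu [10] treated symmetric cones. Following the target approach of Jansen *et al.* [6], Achache [1] replaced the central path by a weighted path $xy=\mu w$. His bound has the extra factor $\max(w)/\min(w)$, so uniform weights are the best choice in his analysis. He proposed the extension to symmetric cones as a further topic.

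More recently, E.-Nagy and Végh [4] reduced $\kappa$ by rescaling the rows of $M$. Ma, Végh and Vladu [11] obtained $O(\min\{(1+\kappa)\sqrt n,\,n^{9/8}\sqrt{1+\kappa}\})$ iterations per digit. All these bounds grow at least like $\sqrt N$, however few quantities couple the blocks.

For linear optimization, changing the weights is known to help. Lee and Sidford [8] solve problems with $r$ equations and bounds on the individual variables in $\sqrt r\log^{O(1)}n$ iterations per digit. A primal-dual version appears in [2], and Song and Zhang [15] give a matrix version of the barrier for semidefinite optimization. These results rely on convexity and on particular barriers. For low-rank monotone LCP [5], and for convex problems with general small blocks [9], the structure has been used to make iterations cheaper, while their number remains of order $\sqrt N$.

We show that adaptive weights remove this factor for arbitrary small cones and without monotonicity. Let $M=D+R$, where $D$ is block-diagonal and $\operatorname{rank}R\le r$. Suppose that the blocks have dimension at most $d$ and computable primal and dual barriers of parameter $\nu$. Given a bound on a solution, our algorithm needs

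$$\big(d\nu(1+\kappa)\log 2N\big)^{O(1)}\sqrt r$$

iterations per digit (Corollary 3.10). It can also start from a strictly feasible pair. The bound is then polynomial in the lack of centrality inside the blocks, and polylogarithmic in the ratio of the block weights (Theorem 3.9). To our knowledge, the result is new both for the orthant with $\kappa>0$ and for general cones with $\kappa=0$. The exponent is large, so the gain is asymptotic and requires $r$ to be much smaller than $N$.

The difficulty is a feedback. Changing the weights moves the iterate, which changes the weights that are needed. In [8] this feedback is a contraction. Here both the handicap and the geometry of the blocks can amplify it. We replace contraction by order preservation: our potential has a gradient made of vectors in $-\mathcal K^*$ and $-\mathcal K$, plus multiples of the gradients of the block gaps. The $P_*(\kappa)$-property provides descent directions for gradients of this form.

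Several ingredients have earlier sources. Leverage scores control the step as in [2, 8]. One term of the potential is modelled on $\ell_1$ Lewis weights, whose monotonicity and contraction properties were studied by Cohen and Peng [3]. Barriers of logarithmic degree come from [13], and secant scalings for nonsymmetric cones from [16].

Section 2 describes the algorithm and Section 3 proves the complexity bound. Section 4 gives examples, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_F$ its norm, and $\preceq$ the semidefinite order. For a real $t$, $[t]_\pm=\max\{\pm t,0\}$. A superscript $+$ marks a value after a step. The block index is dropped when one block is discussed.

## 2. Weighted interior-point algorithm for conic $P_*(\kappa)$-LCP

**Assumption 2.1.** The cone $\mathcal K$ is a product of closed, convex, pointed cones with nonempty interior, called *factors* and indexed by $i$. The factors are grouped into *blocks* $\mathcal K_1,\dots,\mathcal K_N$ of dimension at most $d$, indexed by $j$. Each factor has a logarithmically homogeneous self-concordant barrier. The sum $F_j$ of these barriers over block $j$ has parameter $\nu$. We can evaluate $F_j$, its conjugate $F_{j*}(y)=\sup_x\{-x^\top y-F_j(x)\}$, and their first two derivatives.

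Unequal parameters are made equal by multiplying the barriers by constants.

**Assumption 2.2.** The matrix $M$ has the Cartesian $P_*(\kappa)$-property with respect to the factors:

$$u^\top Mu+4\kappa\sum_i\big[u_i^\top(Mu)_i\big]_+\ge0\qquad\text{for all }u.$$

We are given $\kappa$ and a decomposition $M=D+AC$, where $D=\operatorname{Diag}(D_1,\dots,D_N)$ and $A\in\mathbf R^{n\times r}$ has rank $r\ge1$.

The rows of $A$ in block $j$ form the matrix $A_j$. Nothing is assumed about the matrices $D_j$. Computations are in exact real arithmetic.

Let $F$ be the barrier of a block $K$, and put $\|u\|_x^2=u^\top F''(x)u$. We use the following facts from [12, Chapter 2]. The conjugate $F_*$ is a barrier of the same kind for $K^*$, so they also hold for $F_*$.

* **(B1)** $F(sx)=F(x)-\nu\log s$, $-F'(x)=F''(x)x\in\operatorname{int}K^*$ and $\|x\|_x^2=\nu$. Moreover, $F_*(-F'(x))=-\nu-F(x)$ and $F_*''(-F'(x))=F''(x)^{-1}$.
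* **(B2)** If $t=\|u\|_x<1$, then $x+u\in\operatorname{int}K$ and $(1-t)^2F''(x)\preceq F''(x+u)\preceq(1-t)^{-2}F''(x)$. If $t\le\frac12$, then $0\le F(x+u)-F(x)-F'(x)^\top u\le t^2$.
* **(B3)** If $u\in K$, then $\|u\|_x\le-F'(x)^\top u$.

Writing $2u=(x+u)-(x-u)$, we deduce that for $z\in\operatorname{int}K$ and $a\in K^*$,

$$x\pm u\in K\quad\Longrightarrow\quad\|u\|_z\le-F'(z)^\top x\ \text{ and }\ |a^\top u|\le a^\top x. \tag{2.1}$$

### 2.1. Weights, scaling and parameters

Let $(x,y)$ be an interior pair. The *weight* of block $j$ is $w_j=x_j^\top y_j$. In each block there is a unique $W\succ0$ with

$$WF''(x)W=W^{-1}F_*''(y)W^{-1}=:J.$$

It is block-diagonal with respect to the factors. Put

$$\chi=\|J\|,\qquad \omega=\ex\!p\Big(1+\frac{F(x)+F_*(y)}{\nu}\Big),\qquad d_x=W^{-1}\Delta x,\qquad d_y=W\Delta y.$$

**Lemma 2.3.** *In every block,*

$$w^{-1}I\preceq J\preceq\chi I,\qquad F'(x)^\top F_*'(y)\ge\chi,\qquad \nu/w\le\omega\le\sqrt\nu\,\chi .$$

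*Proof.* Let $u$ be a unit eigenvector of $J$ with eigenvalue $t$. Then $x\pm t^{-1/2}Wu\in K$ and $y\mp t^{-1/2}W^{-1}u\in K^*$. Adding the two inner products gives $w\ge1/t$. The same argument for the pair $(-F_*'(y),-F'(x))$, whose scaled Hessians equal $J^{-1}$, gives the second claim.

Taking the point $\nu x/w$ in the definition of $F_*$ gives $\omega\ge\nu/w$. Finally, $F_*''(y)\preceq\chi^2F''(x)^{-1}$, so $y+F'(x)/(\sqrt\nu\chi)\in K^*$. Since $F_*$ decreases along $K^*$, (B1) gives the last bound. □

The product $w\chi\ge1$ measures the lack of centrality inside a block. For a strictly feasible starting pair $(x^0,y^0)$, define

$$\sigma_B=\max_jw_j^0\chi_j^0,\qquad \sigma_C=\max_jw_j^0/\min_jw_j^0.$$

For one-dimensional blocks with the logarithmic barrier, $\sigma_B=1$ and $\sigma_C$ is the measure used in [1].

Let $c_0$ be a sufficiently large absolute constant. Let $p$ be the least positive integer for which

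$$m=2\sigma_Bd\nu p(1+\kappa),\quad h=m^{c_0}\qquad\text{satisfy}\qquad(4/3)^p\ge(Nh\sigma_C)^{40}. \tag{2.2}$$

Then $p=O(\log(2N\sigma_C\sigma_Bd\nu(1+\kappa)))$. Put

$$\tau=h^{16}r,\qquad \varrho=1/(112d\nu^2h).$$

**Convention.** We write $a\lesssim b$, or $a=O_*(b)$, if $|a|\le m^cb$ with an absolute constant $c$ that does not depend on $c_0$. Only finitely many such constants occur. Hence $c_0$ can be fixed so that every hidden factor is at most $h^{1/10}$.

### 2.2. Frames

The ellipsoid given by $F''(x)^{-1}$ need not grow when $x$ increases in the order of the cone. We use instead an ellipsoid that is carried along with the iterate.

Put $\Phi_x(e)=F(x+e)+F(x-e)-2F(x)\ge0$. A *frame at $x$* is a finite list of pairs $(c_k,e_k)$, with $c_k\ge0$ and $x\pm e_k\in\operatorname{int}K$, such that

$$\sum_kc_k\exp(\Phi_x(e_k)/h)\le1,\qquad P:=\nu^{-2}\sum_kc_ke_ke_k^\top\succeq\varrho F''(x)^{-1}. \tag{2.3}$$

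By (2.1), $\|e_k\|_x\le\nu$, so $P\preceq F''(x)^{-1}$. The *standard frame* consists of the columns of $\frac12F''(x)^{-1/2}$ with coefficients $1/(2d)$.

**Lemma 2.4.** *Given a frame at $x$, one can construct a linear map $u\mapsto\dot P(u)$ with the following properties.*

1. *$\dot P(u)\succeq0$ for $u\in K$, and $\dot P(x)\preceq4P$. Hence $\pm\dot P(u)\preceq4\|u\|_xP$.*
2. *If $t=\|u\|_x\le h^{-2}$, one can construct a frame at $x+u$ with*
$$P^+\succeq(1-35\nu t/h)P+\dot P(u).$$

*Proof.* For a pair $(c,e)$ of the frame, let $E(s)=s\frac{d}{ds}\Phi_x(se)$. This function increases from $E(0)=0$. If $E(1)>3h$, find $s$ with $2h\le E(s)\le3h$ by bisection, and replace the pair by $(c/s^2,se)$. This leaves $P$ unchanged. It preserves (2.3), since $\Phi_x(e)-\Phi_x(se)\ge2h\log(1/s)$.

We may now assume $E(1)\le3h$ for every pair. Put

$$a_k=-h^{-1}\big(F'(x+e_k)+F'(x-e_k)\big)\in K^*,\qquad \dot P(u)=\nu^{-2}\sum_kc_k(a_k^\top u)e_ke_k^\top .$$

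By (B1), $a_k^\top x=(2\nu+E(1))/h\le4$, which proves the first part.

By (2.1), $\|u\|_{x\pm e_k}\le4ht\le\frac12$. Thus $x+u\pm e_k\in\operatorname{int}K$, and (B2) gives

$$\frac{\Phi_{x+u}(e_k)-\Phi_x(e_k)}h\le-a_k^\top u+32ht^2+\frac{2\nu t}h\le-a_k^\top u+\frac{34\nu t}h .$$

Multiply $c_k$ by $1+a_k^\top u-35\nu t/h$. The first sum in (2.3), taken at $x+u$, is then at most $\exp(-t/h)\le1-t/(2h)$.

Append the columns of $\frac12F''(x+u)^{-1/2}$ with coefficients $t/(4dh)$. They add at most $t/(2h)$ to that sum. The old pairs contribute at least $(1-5t)P\succeq(1-7t)\varrho F''(x+u)^{-1}$ to $P^+$. The new pairs contribute $7t\varrho F''(x+u)^{-1}$. So the list is a frame, and it satisfies the second part. □

### 2.3. Potential and proximity

The algorithm stores the iterate divided by $\sqrt\mu$, so that $y=Mx+q/\sqrt\mu$. It also keeps a number $\bar w\ge0$ and, for each block, three objects:

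* a frame at $x_j$, with matrix $P_j$;
* a frame at $y_j$, for the barrier $F_{j*}$, with matrix $P_{j*}$;
* a matrix weight $\Theta_j\succ0$.

Define

$$H=\sum_jA_j^\top\Theta_jA_j,\qquad B_j=\Theta_j^{1/2}A_jH^{-1/2},\qquad \Lambda_j=B_jB_j^\top,\qquad \ell_j=\operatorname{tr}\Lambda_j .$$

Since $\sum_jB_j^\top B_j=I$, the leverage scores $\ell_j$ sum to $r$. For the same reason, symmetric matrices $Y_j$ satisfy

$$\Big\|\sum_jB_j^\top Y_jB_j\Big\|_F^2\le\sum_j\operatorname{tr}(Y_j\Lambda_jY_j). \tag{2.4}$$

In each block, let

$$S^0=W^{-2}+DW^2D^\top,\qquad S=P_*+DPD^\top,\qquad T=P^{-1}+DP_*^{-1}D^\top,$$

$$U=w\,\Theta^{1/2}T\Theta^{1/2},\qquad V=w\,\Theta^{-1/2}S^{-1}\Theta^{-1/2}.$$

We control five nonnegative quantities:

$$\alpha=\frac{\operatorname{tr}(V\Lambda)}w,\quad \beta=\frac{\operatorname{tr}(U\Lambda)}w,\quad \gamma=\frac{\operatorname{tr}U}{h^{11}},\quad \delta=\frac{\operatorname{tr}V}{h^{6}},\quad \lambda=\frac{w^2\operatorname{tr}(P^{-1}P_*^{-1})}{h^8}.$$

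Bounds on $\alpha$, $\gamma$ and $\lambda$ make the Newton step feasible, while $\beta$ and $\delta$ regulate $\Theta$. For fixed $\Theta$ and $w$, all five are nonincreasing in $P$ and $P_*$. The factor $w$ cancels in $\alpha$ and $\beta$.

The potential is

$$\Psi=\sum_j(\psi_j+b_j),\qquad \psi=\big[\sqrt w-\sqrt{\bar w}\,\big]_+^2,\qquad b=\max\{1,N\bar w\}\,\omega\,\phi^p,$$

where $\phi=\frac12+\alpha+\beta+\gamma+\delta+\lambda$. Put

$$g=\sqrt{w\psi}\le w,\qquad f=b\sqrt{w\chi}+g\ge b.$$

For $\Omega\ge1$, define

$$\mathcal G_j(\Omega)=\frac{f_j^2}{f_j+\Omega w_j},\qquad \mathcal G(\Omega)=\sum_j\mathcal G_j(\Omega).$$

Our proximity measure is $\mathcal G(1)$.

When $\mathcal G(1)>\tau$, let $\Omega$ be the least number among $1,2,4,\dots$ with $h^{22}\mathcal G(\Omega)\le\Omega$, and write $\mathcal G=\mathcal G(\Omega)$. The function $\Omega\mapsto\Omega\mathcal G(\Omega)$ is nondecreasing. Hence $\Omega>1$, and comparison with $\Omega/2$ gives

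$$\Omega\mathcal G\ge\tau,\qquad \frac{\Omega}{4h^{22}}\le\mathcal G\le\frac{\Omega}{h^{22}},\qquad \mathcal G\ge\frac{\sqrt r}{2h^3}. \tag{2.5}$$

### 2.4. Search directions

**The weight step.** Put $s_j=pb_j/(\phi_jw_j)$ and

$$Q=\sum_js_jB_j^\top(U_j+V_j)B_j\succeq0.$$

In each block, let

$$Z=s\Big(U\Lambda+\Lambda U+\frac{wU}{h^{11}}-\frac{wV}{h^6}\Big)-BQB^\top. \tag{2.6}$$

This is the scaled gradient of $\Psi$ with respect to $\Theta_j$. Its size is measured by

$$\mathcal E=\sum_j\frac{\|Z_j\|_F^2}{f_j+\Omega w_j}.$$

The weight step is

$$\Theta_j^+=\Theta_j^{1/2}(I+X_j)\Theta_j^{1/2},\qquad X_j=-\frac{h^{-23}Z_j}{f_j+\Omega w_j}. \tag{2.7}$$

**The Newton step.** In each block, regard $\phi$ as a function of $(w,P,P_*)$, with all matrix weights fixed. Define a vector $a$ by

$$a^\top u=-\frac b\nu F'(x)^\top u-\frac{pb}\phi\,\partial_P\phi\,[\dot P(u)].$$

Define $a_*$ in the same way from $F_*$, $y$ and $P_*$. Let

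$$\bar g=g+\frac{pb(\gamma+\delta+2\lambda)}\phi,\qquad \xi=W\Big(a-\frac{\bar g}wy\Big),\qquad \eta=W^{-1}\Big(a_*-\frac{\bar g}wx\Big).$$

The block is *good* if $b\bar g\le f^2/h$, and *bad* otherwise.

For each factor $i$, put $\pi_i=1$ if $\xi_i^\top\eta_i\ge0$, and $\pi_i=-1$ otherwise. Let

$$\tilde\xi_i=\xi_i+\pi_i\eta_i/h,\qquad \tilde\eta_i=\eta_i+\pi_i\xi_i/h.$$

Then

$$k_i:=\pi_i\tilde\xi_i^\top\tilde\eta_i=(1+h^{-2})|\xi_i^\top\eta_i|+h^{-1}(\|\xi_i\|^2+\|\eta_i\|^2). \tag{2.8}$$

If $k_i=0$, put $G_i=I$. Otherwise put

$$G_i=\frac{\|\tilde\xi_i\|^2}{k_i}\left(I+\frac{\tilde\xi_i\tilde\xi_i^\top}{\|\tilde\xi_i\|^2}-\frac{\tilde\eta_i\tilde\eta_i^\top}{\|\tilde\eta_i\|^2}\right).$$

If $\vartheta$ is the angle between $\tilde\xi_i$ and $\tilde\eta_i$, the eigenvalues of the matrix in parentheses lie between $1-\sin\vartheta\ge\frac12\cos^2\vartheta$ and $2$. Also $\|\tilde\xi_i\|^2,\|\tilde\eta_i\|^2\le2hk_i$. Therefore

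$$G_i\tilde\eta_i=\pi_i\tilde\xi_i,\qquad (4h)^{-1}I\preceq G_i\preceq4hI. \tag{2.9}$$

Let $G=\operatorname{Diag}(G_i)$ and $z=G^{1/2}\tilde\eta$, so that $\|z_i\|^2=k_i$. Write $z=z'+z''$, where $z'$ is the part on the factors with $\pi_i=1$. With

$$u=G^{1/2}d_x,\qquad v=G^{-1/2}d_y,\qquad \zeta=(u,v),$$

the Newton system is

$$\Delta y=M\Delta x,\qquad u_j+v_j=\begin{cases}\dfrac{w_jz_j'}{f_j+\Omega w_j}&\text{if $j$ is good},\\[2mm]0&\text{if $j$ is bad}.\end{cases} \tag{2.10}$$

The Newton step adds $h^{-5}(\Delta x,\Delta y)$ to $(x,y)$ and updates the frames by Lemma 2.4.

### 2.5. Generic algorithm

The algorithm is shown in Figure 1.

> **Input:** an accuracy $\epsilon>0$ and a strictly feasible pair $(x^0,y^0)$.
>
> **Center:** while $\mathcal G(1)>\tau$, take a weight step if $\mathcal E>h^{-10}\mathcal G$, and a Newton step otherwise.
>
> **Rescale$(c)$:** multiply $\mu$ by $c$, divide $\bar w$ by $c$, and divide $x$, $y$ and all frame vectors by $\sqrt c$.
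>
> **begin**
> 1. Set $\mu:=\min_jw_j^0/h$, $(x,y):=(x^0,y^0)/\sqrt\mu$ and $\bar w:=h\sigma_C$.
> 2. Take the standard frames and $\Theta_j:=(S_j^0)^{-1}$.
> 3. While $N\bar w>1$, run Center and then Rescale$(\min\{1+1/p,\,N\bar w\})$.
> 4. Set $\bar w:=0$ and run Center.
> 5. While $\mu x^\top y>\epsilon$, run Rescale$(1/2)$ and then Center.
> 6. Return $\sqrt\mu\,(x,y)$.
>
> **end**

*Figure 1.*

## 3. Complexity analysis of the algorithm

We first prove that the Newton step is strictly feasible. We then show that each step decreases $\Psi$, and finally count the steps.

The algorithm maintains $\Psi\le h\tau$, as Lemma 3.8 will show. In Sections 3.1 and 3.2 we assume this inequality. Whenever a step is discussed, we also assume $\mathcal G(1)>\tau$.

### 3.1. Feasibility of the Newton step

**Lemma 3.1.** *In every block, $\phi\le2$ and $w\chi\le2h^4$. With $\theta=w\chi/\varrho$, we have*

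$$S\preceq wS^0\preceq w^2T,\qquad V^{-1}\preceq U\preceq\theta^2V^{-1},\qquad \ell\le w,\qquad w(\alpha+\beta)\le2h^{11}\ell .$$

*Proof.* We have $w\le2\bar w+2\psi$, $\bar w\le h\sigma_C$ and $\Psi\le h^{17}r\le h^{18}N$. By Lemma 2.3 and (2.2),

$$\phi^p\le wb\le(2\bar w+2\Psi)\Psi\le2^p.$$

Moreover, $\lambda\ge w^2\operatorname{tr}(J^2)/h^8$, which bounds $w\chi$.

Lemma 2.3 and the bounds on the frame matrices give

$$(\varrho/\chi)S^0\preceq S\preceq wS^0,\qquad S^0/w\preceq T\preceq(\chi/\varrho)S^0.$$

These imply both chains of matrix inequalities. Next, $2I\preceq U+U^{-1}\preceq U+V$, so $2\ell\le w(\alpha+\beta)\le2w$. Finally, $w(\alpha+\beta)\le\ell\operatorname{tr}(U+V)\le2h^{11}\ell$. □

Call a block *heavy* if $f>\Omega w$, and *light* otherwise. Then

$$\sum_{\rm heavy}f_j\le2\mathcal G,\qquad \sum_{\rm light}f_j^2/w_j\le2\Omega\mathcal G. \tag{3.1}$$

The next lemma is where order preservation is used.

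**Lemma 3.2.** *In every block, $\|\xi\|^2+\|\eta\|^2+\|z\|^2\lesssim f^2/w$. In a good block,*

$$\|z'\|^2\gtrsim f^2/w,\qquad \|z''\|^2\lesssim f^2/(hw).$$

*Proof.* The function $\phi$ is nonincreasing in $P$. Multiplying $P$ by $c\ge1$ divides it by at most $c$, so $-\partial_P\phi[P]\le\phi$. Lemma 2.4 therefore gives

$$a+\tfrac b\nu F'(x)\in K^*,\qquad a^\top x\le5pb.$$

In the same way, $a_*+\frac b\nu F_*'(y)\in K$ and $a_*^\top y\le5pb$. In particular, $a\in K^*$ and $a_*\in K$. Lemma 2.3 gives $a^\top a_*\ge b^2\chi/\nu^2$.

By (2.1), $\|Wa\|$ and $\|W^{-1}a_*\|$ are at most $5pb\sqrt\chi$. By Lemma 2.3 and (B1), $\|Wy\|^2$ and $\|W^{-1}x\|^2$ are at most $\nu w$. Since $\bar g\le2pf$, the first claim follows from (2.8).

For each factor of the block,

$$\xi_i^\top\eta_i=a_i^\top a_{*i}+\frac{\bar g^2}{w^2}x_i^\top y_i-\frac{\bar g}w\big(a_i^\top x_i+a_{*i}^\top y_i\big).$$

All four inner products on the right are nonnegative. Hence

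$$w\sum_i[\xi_i^\top\eta_i]_-\le10pb\bar g,\qquad w\sum_i[\xi_i^\top\eta_i]_+\ge\frac{b^2w\chi}{\nu^2}+g^2-10pb\bar g .$$

Now use $b^2w\chi+g^2\ge f^2/2$, the definition of a good block, and (2.8). □

The following estimate passes from the Euclidean norm to a single block. It is where the rank enters.

**Lemma 3.3.** *Let $K_0=\sqrt{1+2\kappa}$. If $\Delta y=M\Delta x$, then*

$$\|\zeta\|\le K_0\|u+v\|,\qquad \|\zeta_j\|\lesssim\|u_j+v_j\|+h^{13/2}\sqrt{w_j}\,\|\zeta\|\quad\text{for every }j.$$

*In particular, (2.10) has a unique solution for every right-hand side.*

*Proof.* In each factor, $\Delta x_i^\top\Delta y_i=u_i^\top v_i\le\frac14\|u_i+v_i\|^2$. Assumption 2.2 gives $u^\top v\ge-\kappa\|u+v\|^2$, which proves the first bound.

Let $L_j$ be the space of pairs in block $j$ with $\Delta y_j=D_j\Delta x_j$. Put $t=C\Delta x$, so that $\Delta y_j-D_j\Delta x_j=A_jt$. In the coordinates $(d_x,d_y)$, the squared distance of the $j$th pair from $L_j$ is

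$$t^\top A_j^\top(S_j^0)^{-1}A_jt\le w_j\,t^\top A_j^\top S_j^{-1}A_jt\le w_j\alpha_j\,t^\top Ht.$$

Also $\operatorname{tr}(S^0\Theta)\le\operatorname{tr}U\le2h^{11}$ in every block, so $\Theta\preceq2h^{11}(S^0)^{-1}$. Since a distance from a subspace is at most the norm,

$$t^\top Ht\le2h^{11}\|(d_x,d_y)\|^2.$$

Passing to the coordinates $(u,v)$ by (2.9), we obtain

$$\operatorname{dist}(\zeta_j,L_j)\le\rho_j\|\zeta\|,\qquad \rho_j=8h^{13/2}\sqrt{w_j}. \tag{3.2}$$

If $\rho_j\ge1/(3K_0)$, the second bound is immediate. Suppose that $\rho_j<1/(3K_0)$, and let $\Sigma$ be the map $(u_j,v_j)\mapsto u_j+v_j$ on $L_j$.

Given a vector $e$ in block $j$, solve the Newton system with right-hand side $e$ in that block and zero elsewhere. Project the $j$th pair of the solution onto $L_j$. By (3.2), the projection $\hat\zeta$ satisfies

$$\|\hat\zeta\|\le K_0\|e\|,\qquad \|\Sigma\hat\zeta-e\|\le\sqrt2\rho_jK_0\|e\|\le\|e\|/2.$$

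Repeating this on the residual produces a preimage of $e$ of norm at most $2K_0\|e\|$. The domain and target of $\Sigma$ have the same dimension, so $\Sigma$ is invertible and $\|\Sigma^{-1}\|\le2K_0$. Applying this to the projection of $\zeta_j$ gives

$$\|\zeta_j\|\le2K_0\|u_j+v_j\|+4K_0\rho_j\|\zeta\|.\qquad\square$$

**Lemma 3.4.** *The solution of (2.10) satisfies*

$$\sum_j\frac{f_j+\Omega w_j}{w_j}\|\zeta_j\|^2\lesssim\mathcal G, \tag{3.3}$$

$$t_j:=h^{-5}\big(\|\Delta x_j\|_{x_j}+\|\Delta y_j\|_{y_j}\big)\le h^{-2}.$$

*Thus the Newton step is strictly feasible and Lemma 2.4 applies.*

*Proof.* Lemma 3.2 gives $\|u_j+v_j\|^2\lesssim\min\{w_j,\mathcal G_j/\Omega\}$. By Lemma 3.3 and (2.5),

$$\|\zeta\|^2\lesssim\mathcal G/\Omega\le h^{-22},\qquad \|\zeta_j\|\lesssim\sqrt{w_j}.$$

The first bound controls the light blocks in (3.3). The second, together with (3.1), controls the heavy ones. Finally,

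$$t_j\lesssim h^{-5}\sqrt{h\chi_j}\,\|\zeta_j\|\lesssim h^{-5}\sqrt{hw_j\chi_j}\lesssim h^{-5/2}. \tag{3.4}$$

□

### 3.2. Decrease of the potential

Split $Q=Q_1+Q_2$, where $Q_1=\sum_{\rm light}s_jB_j^\top U_jB_j$. The contribution of the heavy blocks to $Q_2$ is positive semidefinite, with trace at most $p\sum_{\rm heavy}b_j\lesssim\mathcal G$. By (3.1),

$$\sum_{\rm light}s_j^2w_j\lesssim\Omega\mathcal G. \tag{3.5}$$

In every block, $\operatorname{tr}(U\Lambda U)\le4h^{11}w$ and $\operatorname{tr}(V\Lambda V)\le4h^6w$. Thus (2.4) and (2.5) give

$$\|Q_2\|_F^2\lesssim h^6\Omega\mathcal G,\qquad \|Q\|_F\lesssim\Omega. \tag{3.6}$$

**Lemma 3.5.** *The weight step keeps every $\Theta_j$ positive definite and decreases $\Psi$ by at least $\frac12h^{-23}\mathcal E$.*

*Proof.* By (2.6), (3.6) and Lemma 3.1, $\|Z_j\|_F\lesssim h^{11}b_j+\Omega w_j$. Hence $\|X_j\|_F\lesssim h^{-12}$, which proves the first claim.

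Put $X=\sum_jB_j^\top X_jB_j$ and $\rho_j=\|B_jX\|_F/\sqrt{w_j}$. Using $\ell_j\le w_j$ and (2.4), we get

$$\rho_j\le\|X\|\lesssim h^{-12},\qquad \sum_jw_j\rho_j^2=\|X\|_F^2\le\sum_jw_j\|X_j\|_F^2. \tag{3.7}$$

Let

$$\hat\Lambda_j=B_j(I+X)^{-1}B_j^\top=\Lambda_j-B_jXB_j^\top+B_jX(I+X)^{-1}XB_j^\top .$$

The last two terms have norms at most $w_j\rho_j$ and $2w_j\rho_j^2$. The step leaves $\lambda_j$ unchanged, and the other new values in block $j$ are

$$\alpha^+=\frac{\operatorname{tr}(V\hat\Lambda)}w,\qquad \beta^+=\frac{\operatorname{tr}\big(U(I+X_j)\hat\Lambda(I+X_j)\big)}w,$$

$$\gamma^+=\frac{\operatorname{tr}(U(I+X_j))}{h^{11}},\qquad \delta^+=\frac{\operatorname{tr}(V(I+X_j)^{-1})}{h^6}.$$

So $\phi_j^+-\phi_j$ has a linear part $O_*(h^{11}(\|X_j\|_F+\rho_j))$ and a remainder $O_*(h^{11}(\|X_j\|_F^2+\rho_j^2))$. Both are $O_*(1/h)$, while $\phi_j\ge\frac12$. Expanding the $p$th powers and collecting the linear parts gives

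$$\Psi^+-\Psi\le\sum_j\langle Z_j,X_j\rangle+O_*\Big(h^{22}\sum_jb_j(\|X_j\|_F^2+\rho_j^2)\Big).$$

Treating light and heavy blocks separately, (3.1) and (3.7) give $\sum_jb_j\rho_j^2\le(\Omega+2\mathcal G)\|X\|_F^2$. The error is therefore

$$O_*\Big(h^{22}\sum_j(f_j+\Omega w_j)\|X_j\|_F^2\Big)=O_*(h^{-24}\mathcal E).$$

The linear term equals $-h^{-23}\mathcal E$. □

The next lemma is the main step. If the matrix weights cannot be improved much, then the bad blocks carry little of $\mathcal G$.

**Lemma 3.6.** *If $\mathcal E\le h^{-10}\mathcal G$, then $\sum_{\rm bad}\mathcal G_j\lesssim\mathcal G/h$.*

*Proof.* In a bad block, $f^2<hb\bar g\le2phbf$. Hence

$$f\lesssim hb,\qquad w\chi\lesssim h^2,\qquad \theta\lesssim h^3,\qquad \lambda\le d\theta^2/h^8\lesssim h^{-2}. \tag{3.8}$$

In every block, $\operatorname{tr}(UV)\le d\theta^2\lesssim h^{10}$. Put $\vartheta=1/(10ph)$. We cover the bad blocks by four classes.

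*Class 1: $\delta\ge\vartheta$.* Here $\|V\|_F\gtrsim h^5$. Since $VUV\preceq\theta^2V$, the Cauchy–Schwarz inequality gives

$$|\operatorname{tr}(VU\Lambda)|\le\sqrt{\operatorname{tr}(U\Lambda)\operatorname{tr}(VUV\Lambda)}\le\theta w\sqrt{\alpha\beta}\lesssim h^3w.$$

Using $Q\succeq0$ and $\|V\|_F^2/h^6\gtrsim h^4$, we obtain

$$-\langle Z,V\rangle\ge sw\Big(\frac{\|V\|_F^2}{h^6}-O_*(h^3)\Big)\ge\frac{sw\|V\|_F^2}{2h^6}.$$

Thus $\|Z\|_F\gtrsim b/h\gtrsim f/h^2$. The class contributes $O_*(h^4\mathcal E)$ to the sum.

*Class 2: $\gamma\ge\vartheta$ and the block is heavy.* In every block,

$$\langle Z,U\rangle=2s\operatorname{tr}(U\Lambda U)+sw\Big(\frac{\|U\|_F^2}{h^{11}}-O_*(h^4)\Big)-\langle Q,B^\top UB\rangle. \tag{3.9}$$

In this class, $\|U\|_F\gtrsim h^{10}$. By (3.6) and (3.8), the last inner product is at most

$$\|Q\|\beta w\lesssim\Omega w\le f\lesssim hb.$$

Therefore $\langle Z,U\rangle\ge sw\|U\|_F^2/(2h^{11})$. Again $\|Z\|_F\gtrsim f/h^2$, and the class contributes $O_*(h^4\mathcal E)$.

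*Class 3: $\gamma\ge\vartheta$ and the block is light.* Multiply (3.9) by $s$ and sum over all light blocks, good or bad. By (2.4),

$$\langle Q,Q_1\rangle\le2\|Q_1\|_F^2+\|Q_2\|_F^2\le2\sum_{\rm light}s_j^2\operatorname{tr}(U_j\Lambda_jU_j)+\|Q_2\|_F^2 .$$

The first term of (3.9), which comes from $\beta$, cancels the sum on the right. For the left side, Cauchy–Schwarz and (3.5) give

$$\sum_{\rm light}s_j\langle Z_j,U_j\rangle\le\Big(2\Omega\mathcal E\sum_{\rm light}s_j^2w_j\|U_j\|_F^2\Big)^{1/2}\lesssim h^{11}\Omega\sqrt{\mathcal E\mathcal G}\le h^6\Omega\mathcal G.$$

Together with (3.5) and (3.6), this yields

$$\sum_{\rm light}s_j^2w_j\frac{\|U_j\|_F^2}{h^{11}}\lesssim h^6\Omega\mathcal G.$$

For a block of this class, the summand is $\gtrsim h^9b_j^2/w_j\gtrsim h^7\Omega\mathcal G_j$. So the class contributes $O_*(\mathcal G/h)$.

*Class 4: $\gamma,\delta<\vartheta$.* A bad block has $\bar g>b/h$, and here $\bar g-g\le b/(2h)$. Thus $b<2hg\le2hw$, and

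$$\Omega\mathcal G_j\le f_j^2/w_j\lesssim h^3b_j.$$

If $\phi\ge\frac34$, then $\alpha+\beta\ge\frac18$. Lemma 3.1 gives $w\le16h^{11}\ell$, so $b\le32h^{12}\ell$.

If $\phi<\frac34$, Lemma 2.3 and (2.2) give

$$b^2\le2hbw\le2h\cdot Nh\sigma_C\cdot\sqrt\nu\,w\chi\,(3/4)^p\le N^{-2}.$$

Since $\sum_j\ell_j=r$, the class contributes $O_*(h^{15}r/\Omega)$. By (2.5), this is $O_*(\mathcal G/h)$. □

**Lemma 3.7.** *If $\mathcal E\le h^{-10}\mathcal G$, the Newton step decreases $\Psi$ by at least $h^{-6}\mathcal G$.*

*Proof.* Fix a block and let $t=t_j\le h^{-2}$. We have

$$w^+=w+\dot w+h^{-10}d_x^\top d_y,\qquad \dot w=h^{-5}(y^\top\Delta x+x^\top\Delta y).$$

By (2.1) and Lemma 2.3, $|\dot w|\le wt$ and $h^{-10}|d_x^\top d_y|\le wt^2$.

To bound $\phi^+$ from above, replace $P^+$ and $P_*^+$ by their lower bounds in Lemma 2.4. The relative changes of $w$, $\omega$, $P$ and $P_*$ are then $O(t)$. They agree with their linear parts up to a relative error $O_*(t/h)$, understood in the semidefinite order for matrices.

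Expand the inverses in the five terms of $\phi$, and then the $p$th power. This adds a relative error $O_*(t^2)$. The degrees of $\gamma$, $\delta$ and $\lambda$ in $w$ are $1$, $1$ and $2$. Hence

$$b^+\le b-h^{-5}(a^\top\Delta x+a_*^\top\Delta y)+(\bar g-g)\frac{\dot w}w+O_*(bt/h).$$

As a function of $w$, $\psi$ has the continuous derivative $g/w\le1$, and its second derivative is at most $1/(2w)$ wherever it exists. Also $\dot w^2\le2\nu wh^{-10}\|(d_x,d_y)\|^2$. Thus

$$\psi^+\le\psi+g\dot w/w+O_*\big(h^{-10}\|(d_x,d_y)\|^2\big).$$

Add the two bounds and sum over the blocks. Using (2.9) and (3.4), we get

$$h^5(\Psi-\Psi^+)\ge\xi^\top d_x+\eta^\top d_y-O_*\Big(h^{-1/2}\sum_j\frac{f_j}{\sqrt{w_j}}\|\zeta_j\|+h^{-4}\|\zeta\|^2\Big).$$

By Lemma 3.2 and (2.9), replacing $(\xi,\eta)$ by $(\tilde\xi,\tilde\eta)$ adds an error of the same form as the first one. After this replacement, the linear term equals

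$$(z')^\top(u+v)+(z'')^\top(v-u).$$

Lemmas 3.2 and 3.6 give

$$(z')^\top(u+v)=\sum_{\rm good}\frac{w_j\|z_j'\|^2}{f_j+\Omega w_j}\gtrsim\sum_{\rm good}\mathcal G_j\ge\frac{\mathcal G}2 .$$

Put $c_j=h^{-1/2}$ for good blocks and $c_j=1$ for bad ones. By Lemma 3.2, the term $(z'')^\top(v-u)$ and the first error are bounded, up to a hidden factor, by

$$\sum_jc_j\frac{f_j}{\sqrt{w_j}}\|\zeta_j\|\le\Big(\sum_jc_j^2\mathcal G_j\Big)^{1/2}\Big(\sum_j\frac{f_j+\Omega w_j}{w_j}\|\zeta_j\|^2\Big)^{1/2}\lesssim\frac{\mathcal G}{\sqrt h}.$$

The last inequality uses Lemma 3.6 and (3.3). Finally, $h^{-4}\|\zeta\|^2\lesssim h^{-4}\mathcal G$. Therefore $\Psi-\Psi^+\gtrsim h^{-5}\mathcal G$. □

### 3.3. Complexity bound

**Lemma 3.8.** *The inequality $\Psi\le h\tau$ holds throughout the algorithm. Each call of Center takes at most $h^{54}\sqrt r$ steps.*

*Proof.* Suppose that Center starts with $\Psi\le h\tau$. By Lemmas 3.5 and 3.7 and by (2.5), each step decreases $\Psi$ by at least $h^{-37}\sqrt r$. Since $0\le\Psi\le h^{17}r$, the bound on the number of steps follows.

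At the end of the call, $\mathcal G(1)\le\tau$. We always have $f^2/(f+w)\ge\psi/2$, and $f^2/(f+w)\ge b/2$ when $b\ge w$. Hence

$$\sum_j\psi_j\le2\tau,\qquad \sum_{j:\,b_j\ge w_j}b_j\le2\tau. \tag{3.10}$$

It remains to check the initial state and the updates.

Initially, $\psi=0$, $w\ge h$ and $w\chi\le\sigma_B$ in every block. The standard frames give $\operatorname{tr}U+\operatorname{tr}V\lesssim1$ and $\lambda\lesssim h^{-8}$. Since $\Lambda\preceq I$, we have $\phi\le\frac34$. Lemma 2.3 and (2.2) then give $\Psi\le1$.

Rescale$(c)$ multiplies $\omega$, $\alpha$ and $\beta$ by $c$, and divides $\psi$ by $c$. It preserves the frame conditions and leaves $\gamma$, $\delta$ and $\lambda$ unchanged.

In line 3, the product $N\bar w\omega$ is unchanged and $c\le1+1/p$. Hence

$$b^+\le b\exp((\alpha+\beta)/\phi)\le b+4b(\alpha+\beta).$$

By (3.10) and Lemma 3.1,

$$\sum_jb_j(\alpha_j+\beta_j)\le3\tau+2h^{11}r\le4\tau.$$

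So each update adds at most $16\tau$ to $\Psi$. By (2.2), line 3 makes at most $p^2$ updates. It therefore keeps $\Psi\le1+16p^2\tau$.

At the start of line 4, $N\bar w=1$ and $\sum_jw_j\le4\tau+2$. Setting $\bar w=0$ leaves every $b_j$ unchanged and replaces $\psi_j$ by $w_j$. Thus $\Psi\le h\tau$ still holds.

From then on, (3.10) gives $\Psi\le6\tau$ after each call of Center. Rescale$(1/2)$ at most doubles this value. □

**Theorem 3.9.** *Let Assumptions 2.1 and 2.2 hold, and let $(x^0,y^0)$ be strictly feasible. There is an absolute constant $c$ such that the algorithm returns a strictly feasible pair with $x^\top y\le\epsilon$ after*

$$O\left(\big(2\sigma_Bd\nu(1+\kappa)\log_2(2N\sigma_C)\big)^c\,\sqrt r\,\log\Big(2+\frac{(x^0)^\top y^0}\epsilon\Big)\right)$$

*iterations. Each iteration costs $O(nr^2)+N(d\log h)^{O(1)}$ operations and barrier evaluations.*

*Proof.* At line 4, $\mu=N\max_jw_j^0\le N(x^0)^\top y^0$. From then on, (3.10) bounds the unscaled gap by $2\tau\mu$ after each call of Center. The total number of calls is therefore $O(p^2+\log(2+(x^0)^\top y^0/\epsilon))$. Lemma 3.8 and (2.2) give the iteration bound.

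The matrices $H$, $B_j$ and $Q$ are computed in $O(n(r+d)^2)$ operations. The matrix of (2.10) is a nonsingular rank-$r$ modification of a block-diagonal matrix, whose nullity is thus at most $r$. Elimination within the blocks leaves a system of order $O(r)$, at the same cost. All other work is local to the blocks, apart from $O(\log(h\tau))$ trial values of $\Omega$.

By Carathéodory's reduction, a frame can be kept at $O(d^2)$ pairs without changing $P$ or the first sum in (2.3). In the bisection of Lemma 2.4, (B2) shows that admissible values satisfy $s\ge1/(2\nu)$, and (2.1) gives $E'(s)\lesssim h^2$ there. The admissible interval has length $\gtrsim1/h$, so $O(\log h)$ evaluations suffice. □

Because blocks are allowed, the artificial problem of Kojima *et al.* [7] has the same rank $r$. This removes the need for a feasible start.

**Corollary 3.10.** *Let Assumptions 2.1 and 2.2 hold. Suppose that we are given $e\in\operatorname{int}\mathcal K$ with $e-x^*\in\mathcal K$ for some solution $(x^*,y^*)$ of (1.1). Put $e_j^*=-F_j'(e_j)$, and choose $\rho>0$ with $\rho\ge2\max_j\|(Me+q)_j\|_{e_j^*}$. Then*

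$$\big(2d\nu(1+\kappa)\log_2 2N\big)^{O(1)}\sqrt r\,\log(2+\rho/\epsilon)$$

*iterations suffice to find $x\in\mathcal K$ and $y,s\in\mathcal K^*$ with*

$$y=Mx+q+s,\qquad x^\top y\le\epsilon,\qquad e^\top s\le\epsilon.$$

*Proof.* Consider the LCP in $(x,s)\in\mathcal K\times\mathcal K^*$ with slack $(Mx+q+s,\ 2e-x)$ and blocks $\mathcal K_j\times\mathcal K_j^*$. Its matrix is

$$\begin{pmatrix}M&I\\-I&0\end{pmatrix}.$$

After ordering the variables by blocks, this is block-diagonal plus rank $r$. The inner products of each original factor and its copy add up to the inner product for $M$. Since $t\mapsto t+4\kappa[t]_+$ is subadditive, the $P_*(\kappa)$-property is preserved.

By (B1) and (B2), the point $(e,\rho e^*)$ is strictly feasible, with $\frac32\rho\nu\le w_j\le\frac52\rho\nu$ and $\chi_j\le2/\rho$. Thus $\sigma_B\le5\nu$ and $\sigma_C\le2$.

Apply Theorem 3.9 with accuracy $\epsilon/(1+4\kappa)$, and call its output $(\hat x,\hat y)$. The enlarged problem has the solution $\hat x^*=(x^*,0)$, $\hat y^*=(y^*,2e-x^*)$. In each factor,

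$$(\hat x_i-\hat x_i^*)^\top(\hat y_i-\hat y_i^*)\le\hat x_i^\top\hat y_i.$$

The $P_*(\kappa)$-inequality therefore gives

$$e^\top s\le\hat x^\top\hat y^*+(\hat x^*)^\top\hat y\le(1+4\kappa)\hat x^\top\hat y\le\epsilon.\qquad\square$$

## 4. Examples

We describe three families to which Theorem 3.9 and Corollary 3.10 apply. No numerical tests were made.

**Problem 1 (block-angular convex optimization).** Consider

$$\min\Big\{\sum_jc_j^\top x_j:\ x_j\in\mathcal K_j,\ \ E_jx_j\ge b_j,\ \ \sum_jL_jx_j\ge b_0\Big\},$$

with $k$ linking inequalities. Group $x_j$ with the multipliers of its local constraints, and make each linking multiplier a block. The optimality conditions form an LCP with $\kappa=0$ and $r\le2k$.

If the local problems have bounded size and barrier parameter, the bound is $\sqrt k\,\log^{O(1)}(N+k)$ iterations per digit. The cones may be second-order, semidefinite, exponential or power cones, provided that the barriers of Assumption 2.1 are available.

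**Problem 2 (games coupled through aggregates).** Player $j$ chooses $x_j\in\mathcal K_j$ to minimize a cost that is convex in $x_j$, with gradient

$$D_jx_j+A_j\sum_lC_lx_l+q_j.$$

The aggregate $\sum_lC_lx_l$ lies in $\mathbf R^r$, and the equilibria are the solutions of (1.1).

Suppose that multiplying the costs by some numbers in $[1,\sigma]$ makes the game monotone, which is a weak form of Rosen's condition [14]. Then Assumption 2.2 holds with $1+4\kappa=\sigma$. The algorithm needs $\sigma$, but not the multipliers.

**Problem 3 (a family that no rescaling makes monotone).** Let $M_0$ be an $r\times r$ $P_*(\kappa)$-matrix. Let every row of $E\in\mathbf R^{n\times r}$ be a coordinate vector, with each coordinate vector occurring at least once. By subadditivity, $M=EM_0E^\top$ is a $P_*(\kappa)$-matrix, and it contains $M_0$ as a principal submatrix.

For example, take

$$M_0=\begin{pmatrix}1&t&-1\\-1&1&t\\t&-1&1\end{pmatrix},\qquad t>3.$$

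By [4, Proposition 1.6], this matrix has a finite handicap, which remains at least $(t-3)/8$ under every positive row scaling. So $M$ cannot be rescaled into a monotone matrix. For fixed $t$, our bound per digit is polylogarithmic in $n$.

## 5. Conclusions and remarks

We have shown that adaptive weights replace the number of blocks by the rank of their coupling in the iteration bound for conic $P_*(\kappa)$-LCP. The price is a polynomial in the block size, the barrier parameter, $1+\kappa$ and $\log N$. Neither monotonicity of the matrix nor symmetry of the cones is required.

We have not optimized that polynomial, and the parameters are not meant for computation. In particular, the result does not improve on [7, 11] when $r$ is comparable to $n$. It remains open whether the standard problem with a diagonal plus rank-$r$ matrix can be solved in $\sqrt{(1+\kappa)r}\,\log^{O(1)}n$ iterations per digit.

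## References

[1] M. Achache, Complexity analysis of a weighted-full-Newton step interior-point algorithm for $P_*(\kappa)$-LCP. *RAIRO-Oper. Res.* **50** (2016) 131–143.

[2] J. van den Brand, Y.T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time. In *Proc. STOC* (2020).

[3] M.B. Cohen and R. Peng, $\ell_p$ row sampling by Lewis weights. In *Proc. STOC* (2015).

[4] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems. Preprint arXiv:2605.10701 (2026).

[5] G.J. Gordon, Fast solutions to projective monotone linear complementarity problems. Preprint arXiv:1212.6958 (2012).

[6] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.* **62** (1996) 197–231.

[7] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer (1991).

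[8] Y.T. Lee and A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. Preprint arXiv:1910.08033 (2019).

[9] Y.T. Lee, Z. Song and Q. Zhang, Solving empirical risk minimization in the current matrix multiplication time. In *Proc. COLT* (2019).

[10] Z.Y. Luo and N.H. Xiu, Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. *Sci. China Ser. A* **52** (2009) 1769–1784.

[11] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems. Preprint arXiv:2611.07815 (2026).

[12] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM (1994).

[13] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*. Princeton University Press (2002).

[14] J.B. Rosen, Existence and uniqueness of equilibrium points for concave $N$-person games. *Econometrica* **33** (1965) 520–534.

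[15] Z. Song and R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming. Preprint arXiv:2611.30757 (2026).

[16] L. Tunçel, Generalization of primal-dual interior-point methods to convex optimization problems in conic form. *Found. Comput. Math.* **1** (2001) 229–254.
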